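# A Short Soundness Proof for Linear Lazy LexRSMs under Finite Variance

Claude

*Autonomous unpublished manuscript*

**Abstract.** *Lazy Lexicographic Ranking SuperMartingale* (LLexRSM) is a certificate of almost-sure termination whose components need not be bounded below. Takisaka, Zhang, Wang and Liu proved that linear LLexRSMs are sound for linear probabilistic programs with *well-behaved* sampling distributions. We give a short, self-contained proof of their theorem.

The proof follows the accumulated difference between the actual and the expected values of the certificate. On a non-terminating run, this difference tends to $+\infty$ in some dimension. Its increments, however, come from a finite-dimensional function space, which makes such divergence a null event. The argument does not need linear updates, and it asks only that the sampling distributions have finite variance, which well-behavedness implies. It also covers polynomial LLexRSMs of degree $m$ when the distributions have finite $2m$-th moments.

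## 1 Introduction

**Background 1: Lexicographic RSMs with negative values.** A *lexicographic ranking supermartingale* (LexRSM) [1] assigns a real vector to each state of a probabilistic program. Each transition must decrease a designated component in expectation, without increasing the earlier components in expectation. If all components are non-negative, the program terminates almost surely. If only the designated one has to be non-negative, this conclusion can fail [3, 6].

Takisaka, Zhang, Wang and Liu [10] introduced *lazy LexRSMs* (LLexRSMs). These require the designated component to be non-negative, and a negative component to stay negative until an earlier one takes over. Their main theorem [10, Thm. 5.4] states that a linear program with well-behaved sampling distributions terminates almost surely if it has a linear LLexRSM. The correctness of their synthesis algorithm rests on it.

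**Background 2: Existing soundness proofs.** The proof in [10] repairs the certificate by replacing its negative values with a constant $-\varepsilon$. The repair can break the ranking condition, so that condition is waived wherever the next value is negative with probability at least $\gamma$. One then needs a soundness theorem for lexicographic processes with such waivers [10, Thm. 4.5, Cor. 4.7]. One also needs an analysis of each kind of program instruction, to find suitable $\varepsilon$ and $\gamma$ [10, Thm. 5.3].

Takisaka, Qing and Zhang [9] have since extended the theory to polynomial certificates and $\omega$-regular properties. They simplify the lexicographic part by reducing it to one dimension. There they control the expected negative part of the certificate $\eta$ through *relative well-behavedness*, and transfer the ranking condition to a fractional power $(\eta^+)^\theta$.

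**Problem: Soundness without repairing the certificate.** Both proofs build a new certificate that is bounded below, and both must estimate what is lost by cutting off negative values. This suggests the following question.

> *KEY PROBLEM: Prove the theorem of [10] without estimating how often, or by how much, the certificate falls below zero.*

**Contributions.** We give such a proof. Let $M_t$ be the sum, over the first $t$ steps, of the actual next value of the certificate minus its expected next value. The proof consists of three independent facts.

- On a non-terminating run, some component of $M_t$ tends to $+\infty$ (Lem. 5.1). This is a statement about a single run, and it is the only place where the LLexRSM conditions are used.
- For a linear certificate and finite-variance sampling, the increments of $M_t$ have comparable conditional $L^1$ and $L^2$ norms (Lem. 5.2). The reason is that norms on a finite-dimensional space are equivalent.
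- A martingale with such increments tends to $+\infty$ with probability zero (Thm. 4.3). This is a weak form of a theorem of Davis [4]. We prove it in full, using one elementary inequality and Lévy's zero–one law.

The theorem of [10] follows (Cor. 5.4), since well-behaved distributions have finite variance. The same proof handles arbitrary measurable updates, and certificates of degree $m$ under finite $2m$-th moments (Thm. 5.3). It treats randomized schedulers directly and uses no earlier soundness result.

## 2 Key Observations with Examples

We illustrate the argument on two examples from [10, Figs. 3 and 4]. The proofs do not depend on this section.

**Non-termination needs unlimited luck.** The following program runs forever with positive probability.

```
x := 0; y := 1;
while x = 0 do  y := y + 1;  if prob(2^(-y)) then x := 1 fi  od
```

It nevertheless has a spurious certificate. At the branch, one component moves from $0$ to $-2^y$ with probability $2^{-y}$ and otherwise stays at $0$. Its expected next value is thus $-1$. On the non-terminating run, the actual value exceeds the expected one by $1$ in every iteration, so the accumulated excess tends to $+\infty$.

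The same happens on every non-terminating run, for any LLexRSM. Some component is expected to fall by an infinite total amount, yet it eventually remains non-negative.

**The shape of a bet matters, and its size does not.** The next program terminates almost surely.

```
x := 0; y := 1;
while x = 0 do  if prob(0.5) then y := 4y else x := 1 fi  od
```

Here a component moves from $y$ to either $4y+2$ or $-2y-4$. Its deviation from the mean is $Z=\pm(3y+3)$, which is again unbounded.

What separates the examples is the scale-free ratio $\mathbb E[Z^2]/(\mathbb E|Z|)^2$. For a branch with probability $p$, it equals $1/(4p(1-p))$. It diverges in the first example and is always $1$ in the second. We show that a bounded ratio rules out unlimited luck, and that the ratio is bounded in the setting of [10], where branching probabilities are constants.

## 3 Preliminaries

**Notations.** We write $z^+=\max\{z,0\}$ and $z^-=\max\{-z,0\}$. The vector $\boldsymbol x[i\leftarrow z]$ is $\boldsymbol x$ with its $i$-th entry replaced by $z$. We use *Lévy's zero–one law* [11, §14.2]: if $(\mathcal F_t)$ is a filtration and $A\in\sigma(\bigcup_t\mathcal F_t)$, then $\mathbb P(A\mid\mathcal F_t)\to\mathbf 1_A$ almost surely (a.s.).

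### 3.1 Semantics of Probabilistic Programs

We use the program model of [10].

**Definition 3.1 (pCFG).** A *probabilistic control flow graph* $\mathcal C$ has finite sets $L$ of locations, $V$ of variables and $\Delta$ of transitions. Its *states* form the set $\mathcal S=L\times\mathbb R^{|V|}$. A transition $\tau=(\ell,\delta)$ has a source $\ell\in L$ and a distribution $\delta$ on $L$. It also carries a guard, which specifies the states at $\ell$ where $\tau$ is *enabled*, and an update of one variable $x_i$. The new value of $x_i$ is one of the following:

- $u(\boldsymbol x)$, for a Borel function $u$ (*deterministic*);
- a sample from a fixed distribution $d$ on $\mathbb R$ (*probabilistic*);
- an element of a fixed bounded Borel set (*nondeterministic*).

The pCFG is *linear* if every such $u$ is affine.

A *$\tau$-successor* of $(\ell,\boldsymbol x)$ is a state $(\ell',\boldsymbol x[i\leftarrow z])$, where $\delta(\ell')>0$ and $z$ is a possible new value. Every state has an enabled transition. There are designated locations $\ell_{\rm in}$ and $\ell_{\rm out}$. The only transition from $\ell_{\rm out}$ is $\tau_{\rm out}$, which changes nothing.

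A run $s_0s_1\ldots$ starts from a state at $\ell_{\rm in}$. At time $t$, a *scheduler* chooses a transition $\tau_t=(\ell,\delta)$ enabled at $s_t$, together with the new value if $\tau_t$ is nondeterministic. Its choices may be randomized and may depend on the history. The next location is then drawn from $\delta$. If $\tau_t$ is probabilistic, the new value is drawn independently from its distribution.

We let $\mathcal F_t$ be generated by the states and the scheduler's choices up to time $t$, *including the choices made at time $t$*. The pCFG is *almost-surely terminating* (AST) if, for every initial state and scheduler, the run reaches $\ell_{\rm out}$ with probability $1$.

**Definition 3.2 (well-behavedness).** A distribution $d$ is *well-behaved* if, for $\xi\sim d$ and each $a\neq0$, there are $C_1\in(0,1)$ and $C_2>0$ such that for all $b\in\mathbb R$,
$$
\mathbb P(a\xi+b<0)\le C_1\ \Longrightarrow\ \mathbb E[(a\xi+b)^-]\le C_2\,\mathbb P(a\xi+b<0).
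$$
A pCFG is *well-behaved* if all its sampling distributions are.

This is our wording of [10, Def. C.4]; see also [9, §2.1] and the note in Appendix A. We use it only to deduce finite variance.

### 3.2 Lazy Lexicographic Ranking Supermartingales

An *invariant* is a measurable set $I\subseteq\mathcal S$ that contains all states at $\ell_{\rm in}$ and is closed under successors. A *level map* is a function $\mathsf{Lv}:\Delta\to\{0,\dots,n\}$ that vanishes exactly at $\tau_{\rm out}$. For $\eta:\mathcal S\to\mathbb R$, the *pre-expectation* $\overline{\mathbb X}_\tau\eta(s)$ is the expected value of $\eta$ after taking $\tau$ from $s$. If $\tau$ is nondeterministic, we take the supremum over the choices.

**Definition 3.3 (LLexRSM map [10, Def. 5.1]).** Fix an invariant $I$ and a level map $\mathsf{Lv}$. A Borel map $\boldsymbol\eta=(\eta_1,\dots,\eta_n):\mathcal S\to\mathbb R^n$ is an *LLexRSM map* if the following hold whenever $\tau\ne\tau_{\rm out}$ is enabled at $s\in I$.

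- *Ranking.* For $1\le k\le\mathsf{Lv}(\tau)$, we have $\overline{\mathbb X}_\tau\eta_k(s)\le\eta_k(s)-\mathbf 1_{\{k=\mathsf{Lv}(\tau)\}}$.
- *Single-component non-negativity.* We have $\eta_{\mathsf{Lv}(\tau)}(s)\ge0$.
- *Stability at negativity.* Suppose $1\le k<\mathsf{Lv}(\tau)$ and $\eta_k(s)<0$, and let $s'$ be a $\tau$-successor of $s$. Then $\eta_k(s')<0$, or every transition enabled at $s'$ has level less than $k$.

The map has *degree at most $m$* if each $\eta_k(\ell,\cdot)$ is a polynomial of degree at most $m$. It is *linear* if this holds with $m=1$.

## 4 Regular Martingales

This section does not involve programs. The condition below is the Marcinkiewicz–Zygmund condition, studied for martingales by Gundy [7].

**Definition 4.1 (regularity).** Let $\kappa\ge1$. A real random variable $Z$, or its law, is *$\kappa$-regular* if
$$
\mathbb E[Z^2]\le\kappa\,(\mathbb E|Z|)^2<\infty\qquad\text{and}\qquad\mathbb E[Z]=0.
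$$
A real process $(M_t)$ adapted to $(\mathcal F_t)$ is a *$\kappa$-regular martingale* if, for each $t$, the conditional law of $M_{t+1}-M_t$ given $\mathcal F_t$ is a.s. $\kappa$-regular. We do not require $M_t$ itself to be integrable.

Every real multiple of a $\kappa$-regular variable is $\kappa$-regular. Fix $\kappa$, and put
$$
b=8\kappa,\qquad \varphi(y)=\bigl(\min\{y^+,\,b+1\}\bigr)^2.
$$
The function $\varphi$ is bounded, continuous and non-decreasing. Although it is not convex, it obeys Jensen's inequality in the following case.

**Lemma 4.2 (Jensen's inequality for a capped square).** *If $Z$ is $\kappa$-regular and $y\le1$, then $\mathbb E[\varphi(y+Z)]\ge\varphi(y)$.*

*Proof.* The claim is trivial for $y\le0$, so let $0<y\le 1$. Then $\varphi(y)=y^2\le1$. Since $\varphi(y+Z)\ge b^2$ on $\{Z>b\}$, we may also assume $\mathbb P(Z>b)\le b^{-2}$.

Put $a=\mathbb E[Z^+]$ and $e=\mathbb E[(Z-b)^+]$. We have $\mathbb E|Z|=2a$, so $\mathbb E[Z^2]\le ba^2/2$. The bound $(z-b)^+\le z^2/(4b)$ and the Cauchy–Schwarz inequality give, respectively,
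$$
e\le\frac{\mathbb E[Z^2]}{4b}\le\frac{a^2}{8},
\qquad
e^2\le\mathbb E[Z^2]\,\mathbb P(Z>b)\le\frac{a^2}{2b}\le\frac{a^2}{4}.
$$
Let $W=\min\{Z,b\}$, so that $\mathbb E[W]=-e$ and $\mathbb E[W^+]=a-e\ge a/2$. As $y+W\le b+1$, we have
$$
\varphi(y+Z)\ \ge\ \bigl((y+W)^+\bigr)^2\ \ge\ y^2+2yW+(W^+)^2 .
$$
The last step is an equality for $W\ge0$. For $W<0$ it is the tangent-line bound for the convex function $z\mapsto(z^+)^2$. Taking expectations,
$$
\mathbb E[\varphi(y+Z)]\ \ge\ y^2-2ye+(\mathbb E[W^+])^2\ \ge\ y^2-\frac{a^2}{4}+\frac{a^2}{4}\ =\ \varphi(y).\qquad\square
$$

**Theorem 4.3 (no escape to infinity; cf. [4]).** *If $(M_t)$ is a $\kappa$-regular martingale, then $\mathbb P(M_t\to+\infty)=0$.*

*Proof.* A sequence tending to $+\infty$ is bounded below. It therefore suffices to show, for each $c\in\mathbb N$, that the event
$$
A=\{M_t\to+\infty,\text{ and }M_t\ge-c\text{ for all }t\}
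$$
is null. Let $\rho=\inf\{t: M_t<-c\}$. For an integer $r\ge1$, put
$$
Y_t=1-\frac{c+M_{\min\{t,\rho\}}}{r}.
$$
On $\{t<\rho\}$ we have $Y_t\le1$, and $Y_{t+1}-Y_t$ is conditionally $\kappa$-regular. On $\{t\ge\rho\}$ we have $Y_{t+1}=Y_t$. By Lem. 4.2, $\varphi(Y_t)$ is a submartingale. Its values lie in $[0,K]$, where $K=(b+1)^2$. Hence, for $j\ge t$,
$$
\varphi(Y_t)\ \le\ \mathbb E[\varphi(Y_j)\mid\mathcal F_t]\ \le\ \mathbb E[\mathbf 1_A\,\varphi(Y_j)\mid\mathcal F_t]+K\,\mathbb P(A^c\mid\mathcal F_t)\quad\text{a.s.}
$$

First let $j\to\infty$. On $A$ we have $Y_j\to-\infty$, so bounded convergence gives $\varphi(Y_t)\le K\,\mathbb P(A^c\mid\mathcal F_t)$ a.s.

Next let $r\to\infty$. Then $Y_t\to1$ pointwise, while $A$ and $K$ do not depend on $r$. Thus $1\le K\,\mathbb P(A^c\mid\mathcal F_t)$ a.s.

Finally let $t\to\infty$. Lévy's zero–one law gives $1\le K\,\mathbf 1_{A^c}$ a.s., so $\mathbb P(A)=0$. $\square$

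## 5 Soundness of Lazy LexRSM

Let $m\ge1$. Let $\mathcal C$ be a pCFG whose sampling distributions have finite $2m$-th moments, and let $\boldsymbol\eta$ be an LLexRSM map over $\mathcal C$ of degree at most $m$. The theorem of [10] needs only $m=1$.

Fix an initial state and a scheduler. After discarding a null set, each $s_{t+1}$ is a $\tau_t$-successor of $s_t$, and so each $s_t$ lies in the invariant. Let $E^k_t$ be the mean of $\eta_k(s_{t+1})$ under the one-step law determined by $s_t$ and the scheduler's choices at time $t$. It is finite by the moment assumption, and $E^k_t\le\overline{\mathbb X}_{\tau_t}\eta_k(s_t)$ by definition. Put
$$
M^k_t=\sum_{j=0}^{t-1}\bigl(\eta_k(s_{j+1})-E^k_j\bigr).
$$
This is the martingale part in the Doob decomposition of $\eta_k(s_t)$. The sum runs over all steps, whatever their levels.

**Lemma 5.1 (non-termination forces escape).** *On every non-terminating run, $M^k_t\to+\infty$ for some $k\in\{1,\dots,n\}$.*

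*Proof.* On such a run, every $\tau_t$ has level at least $1$. Let $k$ be the least level that occurs infinitely often, and choose $N$ with $\mathsf{Lv}(\tau_t)\ge k$ for all $t\ge N$.

We claim that $\eta_k(s_t)\ge0$ for all $t\ge N$. Suppose $\eta_k(s_t)<0$ for such a $t$. Single-component non-negativity excludes $\mathsf{Lv}(\tau_t)=k$, so $\mathsf{Lv}(\tau_t)>k$. The transition $\tau_{t+1}$ is enabled at $s_{t+1}$ and has level at least $k$, so stability gives $\eta_k(s_{t+1})<0$. By induction, level $k$ never occurs again, a contradiction.

The claim and the ranking condition now give, for $t\ge N$,
$$
\begin{aligned}
M^k_t-M^k_N&=\eta_k(s_t)-\eta_k(s_N)+\sum_{j=N}^{t-1}\bigl(\eta_k(s_j)-E^k_j\bigr)\\
&\ge-\eta_k(s_N)+\#\{j: N\le j<t,\ \mathsf{Lv}(\tau_j)=k\}.
\end{aligned}
$$
The right-hand side tends to $+\infty$. $\square$

**Lemma 5.2 (finite dimension gives regularity).** *There is $\kappa\ge1$ such that each $(M^k_t)_{t\ge0}$ is a $\kappa$-regular martingale.*

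*Proof.* For $\tau=(\ell,\delta)$, let $\mu_\tau=\delta\otimes d$ on $L\times\mathbb R$. Here $d$ is the sampling distribution of $\tau$, or the point mass at $0$ if $\tau$ does not sample. Let $H$ be the space of functions $f(\ell',z)$ on $L\times\mathbb R$ that, for each $\ell'$, are polynomials in $z$ of degree at most $m$.

The space $H$ is finite-dimensional, and $H\subseteq L^2(\mu_\tau)$ by the moment assumption. Modulo $\mu_\tau$-null functions, the $L^1$ and $L^2$ norms on $H$ are therefore equivalent. As $\Delta$ is finite, a single $\kappa\ge1$ satisfies
$$
\int f^2\,d\mu_\tau\le\kappa\Bigl(\int|f|\,d\mu_\tau\Bigr)^2\qquad\text{for all }f\in H,\ \tau\in\Delta. \tag{1}
$$

Now condition on $\mathcal F_t$. Write $s_t=(\ell,\boldsymbol x)$, and let $x_i$ be the variable that $\tau_t$ updates. The increment $M^k_{t+1}-M^k_t$ has the law, under $\mu_{\tau_t}$, of
$$
f(\ell',z)=\eta_k\bigl(\ell',\boldsymbol x[i\leftarrow v]\bigr)-E^k_t .
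$$
Here $v=z$ if $\tau_t$ is probabilistic, and otherwise $v$ is a number determined by $\mathcal F_t$. Either way $f\in H$, so (1) applies. The mean of $f$ is zero by the definition of $E^k_t$. $\square$

**Theorem 5.3 (soundness under a moment condition).** *Let $m\ge1$, and let $\mathcal C$ be a pCFG whose sampling distributions have finite $2m$-th moments. If $\mathcal C$ has an LLexRSM map of degree at most $m$, then $\mathcal C$ is AST.*

*Proof.* Fix any initial state and scheduler. By Lem. 5.1, the probability of non-termination is at most $\sum_{k=1}^n\mathbb P(M^k_t\to+\infty)$. Each term is zero by Lem. 5.2 and Thm. 4.3. $\square$

**Corollary 5.4 (the theorem of Takisaka et al. [10, Thm. 5.4]).** *If a linear, well-behaved pCFG has a linear LLexRSM map with respect to some invariant, then it is AST.*

*Proof.* By Thm. 5.3 with $m=1$, it suffices to show $\mathbb E[\xi^2]<\infty$ when $\xi$ has a well-behaved distribution. Let $X$ be $\xi$ or $-\xi$. Since $\mathbb P(X>r)\to0$ as $r\to\infty$, Def. 3.2 applied to $r-X$ gives $r_0$ and $C_2$ such that
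$$
\mathbb E[(X-r)^+]\le C_2\,\mathbb P(X>r)\qquad\text{for }r\ge r_0. \tag{2}
$$
Integrating over $r\ge r_0$, and then using (2) at $r_0$, we obtain
$$
\tfrac12\,\mathbb E\bigl[((X-r_0)^+)^2\bigr]\le C_2\,\mathbb E[(X-r_0)^+]\le C_2^2 .
$$
Thus both $\xi^+$ and $\xi^-$ are square-integrable. $\square$

**Remark 5.5.** The proof uses neither the linearity of updates nor the boundedness of nondeterministic choices. Finite variance is also strictly weaker than well-behavedness. The density $3z^{-4}$ on $[1,\infty)$ has finite variance, but it violates (2), because $\mathbb E[(\xi-r)^+]/\mathbb P(\xi>r)=r/2$ for $r\ge1$.

## 6 Related Work

LexRSMs are due to Agrawal, Chatterjee and Novotný [1], and Chatterjee et al. [3] gave a sound variant that permits some negative components. Passing to the least level that occurs infinitely often, as in Lem. 5.1, is a standard step in this line of work. The notion of LLexRSM and the statement of Cor. 5.4 belong to [10]. The case $\mathbb P(Z>b)>b^{-2}$ in Lem. 4.2 is a counterpart of the "coin-tossing states" of that paper. Here it takes one sentence and needs no relaxed ranking condition.

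The closest later work is [9]. It already allows measurable updates and polynomial certificates, under relatively well-behaved distributions, which include all those of bounded support. It also precedes us in treating one component at a time and in using a power-type transform. The difference lies in what is transformed. Their fractional power is applied to the certificate, and the ranking condition has to be carried through it. Our $\varphi$ is applied only to the martingale part, after Lem. 5.1 has disposed of levels, signs and ranking. As a result, the equivalence of norms replaces the analysis of negative parts. We do not treat $\omega$-regular properties, and we do not claim that our moment condition covers every relatively well-behaved distribution.

The statement of Thm. 4.3 is classical. Building on Gundy [7], Davis [4] proved a stronger dichotomy for martingale transforms under the Marcinkiewicz–Zygmund condition: almost surely they either converge or are unbounded in both directions. Bramson, Quastel and Rosenthal [2] rediscovered it in terms of the ratio of the $L^2$ and $L^1$ norms. The Cauchy–Schwarz step in Lem. 4.2 is the usual Paley–Zygmund argument. Our contribution is the reduction of LLexRSM soundness to this phenomenon, together with a short derivation of the part that is needed. The related question of whether one can profit by switching among finitely many fair games is studied in [5, 8], where moment conditions also play a central role.

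## 7 Conclusion

We proved the soundness theorem of [10] by showing that non-termination would send a regular martingale to $+\infty$. The proof needs finite variance for linear certificates, and finite $2m$-th moments for certificates of degree $m$. We have not determined how far these moment conditions can be weakened.

## References

1. S. Agrawal, K. Chatterjee, P. Novotný. Lexicographic ranking supermartingales: an efficient approach to termination of probabilistic programs. *Proc. ACM Program. Lang.* 2(POPL), 2018. arXiv:1709.04037.
2. M. Bramson, J. Quastel, J. S. Rosenthal. When can martingales avoid ruin? Unpublished manuscript, 2004.
3. K. Chatterjee, E. K. Goharshady, P. Novotný, J. Zárevúcky, Đ. Žikelić. On lexicographic proof rules for probabilistic termination. *FM 2021*. arXiv:2108.02188.
4. B. Davis. Divergence properties of some martingale transforms. *Ann. Math. Statist.* 40, 1852–1854, 1969.
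5. R. Durrett, H. Kesten, G. Lawler. Making money from fair games. In *Random Walks, Brownian Motion, and Interacting Particle Systems*, Birkhäuser, 1991.
6. L. M. Ferrer Fioriti, H. Hermanns. Probabilistic termination: soundness, completeness, and compositionality. *POPL 2015*.
7. R. F. Gundy. The martingale version of a theorem of Marcinkiewicz and Zygmund. *Ann. Math. Statist.* 38, 725–734, 1967.
8. H. Kesten, G. F. Lawler. A necessary condition for making money from fair games. *Ann. Probab.* 20(2), 855–882, 1992.
9. T. Takisaka, H. Qing, L. Zhang. Weakly non-negative supermartingales for omega-regular verification. arXiv:2607.17798, 2026.
10. T. Takisaka, L. Zhang, C. Wang, J. Liu. Lexicographic ranking supermartingales with lazy lower bounds. *CAV 2024*. arXiv:2304.11363.
11. D. Williams. *Probability with Martingales*. Cambridge University Press, 1991.

## Appendix A: A Note on Well-Behavedness

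The formal definition of well-behavedness is in an appendix of [10], and we have not been able to compare Def. 3.2 with it word for word. The following check shows that no generality can have been lost, because the main text of [10] already forces inequality (2). The check concerns only the wording of the hypothesis, and nothing in §4–5 uses it.

Let $\xi\sim d$ be well-behaved in the sense of [10]. In particular $\xi$ is integrable (cf. [9, §2.1]). Let $a=\pm1$, $X=a\xi$ and $\mu=\mathbb E[X]$. Consider the following linear pCFG and linear LLexRSM map, with $\boldsymbol\eta=(0,0,0)$ at $\ell_{\rm out}$.

| Location | $\boldsymbol\eta$ | Transition | Level |
|---|---|---|---|
| $\ell_{\rm in}$ | $(2,0,0)$ | sample $y$ from $N(0,1)$, go to $\ell_1$ | 1 |
| $\ell_1$ | $(1,\,y-\mu,\,2)$ | if $y<\mu$: go to $\ell_{\rm out}$ | 1 |
| | | if $y\ge\mu$: sample $x$ from $d$, go to $\ell_2$ | 3 |
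| $\ell_2$ | $(1,\,y-ax,\,1)$ | go to $\ell_3$ | 3 |
| $\ell_3$ | $(1,\,y-ax,\,0)$ | go to $\ell_{\rm out}$ | 1 |

Normal distributions are well-behaved in [10], so by [10, Thm. 5.3] the induced process is $(\varepsilon,\gamma)$-fixable for some $\varepsilon$ and $\gamma$. For the second component at $\ell_1$, this means
$$
\mathbb E[(y-X)^+]-\varepsilon\,\mathbb P(X>y)\le y-\mu
$$
for almost every $y\ge\mu$ with $\mathbb P(X>y)<\gamma$. Since $\mathbb E[(y-X)^+]=y-\mu+\mathbb E[(X-y)^+]$, we obtain (2) with $C_2=\varepsilon$ for almost all large $r$. By right-continuity, it holds for all large $r$.
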